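# The cost of scalarizing a polynomial matrix inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*— A polynomial matrix inequality (PMI) of size $m$ can be relaxed directly, or it can first be replaced by $m$ sign conditions on its characteristic polynomial. We compare the two resulting hierarchies of linear matrix inequality (LMI) relaxations, for problems that include a ball constraint. We prove a sharp sum-of-squares form of Descartes' rule of signs: deriving $X+\varepsilon I\succeq0$ from the sign conditions and a norm bound takes degree $\Theta(m/\sqrt\varepsilon)$. On normalized LMI problems with a fixed feasibility margin, the worst-case error of the scalarized relaxation of order $k$ is $\Theta(\min\{1,m^2/k^2\})$. For a generic PMI problem with no active scalar side constraint, the matrix hierarchy is known to terminate. We show that the scalarized one terminates if the optimal matrix has corank at most one, and has error $\Theta(k^{-2})$ otherwise. On degenerate problems, either hierarchy can be exact at order one while the other has constant error up to an exponential order. For normalized data such a gap requires very large multipliers: to any fixed accuracy, each hierarchy simulates the other with an increase in order polynomial in $m$, the degrees, and the logarithm of the multiplier size.**

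***Index Terms*— Polynomial matrix, sums of squares, rule of signs, convergence rate, static output feedback design**

## I. INTRODUCTION

Many design problems for linear systems ask for the minimum of a polynomial subject to a *polynomial matrix inequality* (PMI) $G(x)\succeq0$. Henrion and Lasserre [7] described two ways of reducing such a problem to a sequence of *linear matrix inequality* (LMI) problems:

- *Scalarizing.* By Descartes' rule, a symmetric matrix is positive semidefinite exactly when the coefficients of its characteristic polynomial alternate in sign. These scalar conditions are passed to the hierarchy of [13].
- *Keeping the matrix structure.* One uses block localizing matrices, which are dual to the sum-of-squares (s.o.s.) matrix multipliers of Kojima [12] and of Scherer and Hol [18].

The case made in [7] for the second method rests on the high degree of the scalar conditions and on experiments. In one example with two variables, the optimum is reached at order one with the matrix structure and at order seven without it. How large this difference can be, how often it occurs, and whether it can be reversed were left open.

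Later work gives qualitative information. Cimprič [3] showed that the quadratic module of a matrix constraint need not be finitely generated. Huang [8] proved degree bounds for the matrix hierarchy. Huang and Nie [9] proved that it terminates under generic optimality conditions. They also pointed out that scalarization can create singular points and can use polynomials outside the matrix module. For scalar problems, Nie [16] showed that failure of the first-order optimality conditions excludes an exact certificate, and Stengle [20] gave a univariate example requiring degree at least of order $\varepsilon^{-1/2}$. We know of no earlier quantitative comparison of the two hierarchies of [7].

We give such a comparison for problems containing a ball constraint.

- *The price of the rule of signs.* Recovering the matrix inequality to accuracy $\varepsilon$ from the sign conditions and a norm bound takes degree $\Theta(m/\sqrt\varepsilon)$, with absolute constants (Theorem 2.5). This determines the worst-case error of scalarization on normalized LMI problems with a fixed feasibility margin, independently of the number of variables (Theorem 2.6).
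- *Generic behaviour.* For generic data, and if no scalar side constraint is active, the scalarized hierarchy terminates exactly when the optimal matrix has corank at most one. Otherwise its error is $\Theta(k^{-2})$ (Theorem 2.8). At a transversal point of corank at least two, no finite scalar description avoids the lower bound for all quadratic objectives (Corollary 2.9).
- *Worst-case behaviour.* Each hierarchy can need an exponential order to reach a fixed accuracy on a problem that the other solves at order one (Theorem 2.10). For normalized data, the gap in order at a fixed accuracy is at most polynomial in $m$, the degrees, and the logarithm of the multiplier size (Theorem 2.11).

Section II contains these results. Section III applies them to a static output feedback (SOF) problem.

## II. MATRIX AND SCALAR RELAXATIONS

### A. The two hierarchies

Let $\mathcal S_m$ be the space of real symmetric $m\times m$ matrices, $m\ge2$, with the trace inner product. Consider

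$$
f^\star=\min\{f(x)\;:\;G(x)\succeq0,\ h_1(x)\ge0,\dots,h_s(x)\ge0\},\tag{1}
$$

where $G:\mathbb R^n\to\mathcal S_m$ has degree $d\ge1$, and $f$ and the *side constraints* $h_i$ are polynomials. Throughout, $h_1=1-\|x\|^2$ and the feasible set $\mathcal K$ is nonempty.

Let $e_j$ be the $j$th elementary symmetric polynomial in $\lambda=(\lambda_1,\dots,\lambda_m)$, with $e_0=1$. For a symmetric polynomial $p(\lambda)$, write $p(X)$ for its value at the eigenvalues of $X\in\mathcal S_m$. This is a polynomial in the entries of $X$. Scalarization replaces $G\succeq0$ with

$$g_j(x):=e_j(G(x))\ge0,\qquad j=1,\dots,m.$$

For polynomials $p=(p_1,\dots,p_N)$, let $Q_D(p)$ be the set of sums $\sigma_0+\sum_i\sigma_ip_i$ with s.o.s. multipliers $\sigma_i$ and all terms of degree at most $D$. Define $Q^m_D(p)$ in the same way with $m\times m$ s.o.s. matrices, that is, polynomial matrices of the form $VV^T$. Put

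$$
\mathcal Q^{\rm M}_k=Q_{2k}(h)+\{\langle R,G\rangle: R\text{ s.o.s.},\ \deg R+d\le2k\},\qquad
\mathcal Q^{\rm S}_k=Q_{2k}(g,h).
$$

For $2k\ge\deg f$, the *matrix* and *scalar* relaxations of order $k$ have values

$$
f_k^{\bullet}=\inf\{L(f):L\text{ linear},\ L(1)=1,\ L\ge0\text{ on }\mathcal Q_k^\bullet\}=\sup\{\gamma:f-\gamma\in\mathcal Q_k^\bullet\},\tag{2}
$$

with $\bullet\in\{{\rm M},{\rm S}\}$. A hierarchy *terminates* if $f_k^\bullet=f^\star$ for some $k$.

Let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$. For $G=\sum G_\alpha x^\alpha$, put $\|G\|_1=\sum\|G_\alpha\|$, with spectral norms. Multiplying $G$ by a positive number changes neither hierarchy.

A representation $f-\gamma=q+\langle R,G\rangle$ in $\mathcal Q_k^{\rm M}$, with $q\in Q_{2k}(h)$, is a *matrix certificate* of order $k$ and *size* $\|\operatorname{trace}R\|_1$. A representation $f-\gamma=q+\sum\sigma_jg_j$ in $\mathcal Q_k^{\rm S}$ is a *scalar certificate* of order $k$ and size $\|\sum\sigma_j\|_1$.

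We use three standard facts.

**(F1)** If $\deg p\le2k$, then $\|p\|_1-p\in Q_{2k}(1-x_1^2,\dots,1-x_n^2)\subset Q_{2k}(h_1)$. Indeed,
$$2(1\pm x^{\alpha+\beta})=(x^\alpha\pm x^\beta)^2+(1-x^{2\alpha})+(1-x^{2\beta}),$$
and the last two terms telescope. So $1$ is an interior point of both cones, which gives the second equality in (2), as in [11].

**(F2)** A univariate polynomial that is nonnegative on $\mathbb R$ is s.o.s. If it has degree $D$ and is nonnegative on $[a,b]$, it lies in $Q_{D+1}(t-a,b-t)$.

**(F3)** A polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded by $\max_\pm|z\pm\sqrt{z^2-1}|^D$ at every $z\in\mathbb C$. The Chebyshev polynomials satisfy $|T_N'|\le N^2$ on $[-1,1]$, and $T_N(1+t)\ge\cosh(N\sqrt t)$ for $0\le t\le1$. See [2].

Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

### B. From eigenvalues to matrix entries

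Eigenvalues are not polynomials in the matrix entries. Nevertheless, certificates written in the eigenvalues can be transferred to the entries with no increase in degree. The argument is related to the s.o.s. decompositions of the discriminant of a symmetric matrix [14].

*Lemma 2.1:* There is a linear map $\Phi$ from $\mathbb R[\lambda]$ to symmetric polynomial matrices in $X\in\mathcal S_m$ with the following properties.

1. $\Phi(1)=I$, $\Phi(\lambda_1)=X$, and $\Phi(pq)=p(X)\Phi(q)$ when $p$ is symmetric.
2. If $p_1,\dots,p_N$ are symmetric, then $\Phi$ maps $Q_D(p_1,\dots,p_N)$ into $Q_D^m(p_1(X),\dots,p_N(X))$.
3. If $p\in Q_D(\lambda_i,1-\lambda_i:i\le m)$ is symmetric, then $p(X)=\sigma+\langle R,X\rangle+\langle R',I-X\rangle$, where $\sigma,R,R'$ are s.o.s. of degree at most $D$.

*Proof:* Let $X_i$ act as $X$ on the $i$th factor of $(\mathbb R^m)^{\otimes m}$, and let $\Omega$ be an antisymmetric tensor of unit norm. For $p\in\mathbb R[\lambda]$, put $v_p=p(X_1,\dots,X_m)\Omega$. Let $V_p$ be $v_p$ written as an $m\times m^{m-1}$ matrix, with rows indexed by the first factor. Its entries have degree at most $\deg p$ in $X$. Define $\Phi(p)=mV_pV_1^T$.

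Let $u_1,\dots,u_m$ be orthonormal eigenvectors of $X$, with eigenvalues $\lambda_i$. Up to a sign independent of $p$,

$$v_p=\frac1{\sqrt{m!}}\sum_\pi\operatorname{sgn}(\pi)\,p(\lambda_{\pi(1)},\dots,\lambda_{\pi(m)})\,u_{\pi(1)}\otimes\dots\otimes u_{\pi(m)}.$$

The tensors $u_{\pi(2)}\otimes\dots\otimes u_{\pi(m)}$ are orthonormal as $\pi$ ranges over the permutations. Hence

$$mV_pV_q^T=\frac1{(m-1)!}\sum_\pi(pq)(\lambda_{\pi(1)},\dots,\lambda_{\pi(m)})\,u_{\pi(1)}u_{\pi(1)}^T=\Phi(pq).$$

This proves 1, and taking $q=p$ proves 2. It also gives

$$\tfrac1m\operatorname{trace}\Phi(\lambda_iq^2)=\langle v_q,X_iv_q\rangle=\langle WW^T,X\rangle,$$

where $W$ is $v_q$ written as a matrix with rows indexed by the $i$th factor. The same holds with $1-\lambda_i$ and $I-X$. Applying $\frac1m\operatorname{trace}\Phi$ to the representation of $p$ proves 3. ■

### C. A sharp s.o.s. rule of signs

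The upper bound comes from repeatedly halving a known lower bound on the eigenvalues. Products of constraints are not available in $Q_D$, so we first certify bounds on one particular product.

*Lemma 2.2:* Let $A=\prod_{i=1}^m(1+y_i/4)$. Then $A-2^{-m-1}$ and $2^m-A$ belong to $Q_{4m+8}(1-y_1^2,\dots,1-y_m^2)$.

*Proof:* The second claim follows from (F1). For a power series $q=\sum q_\alpha y^\alpha$, put $\|q\|_*=\sum2^{|\alpha|}|q_\alpha|$. This norm and $\|\cdot\|_1$ are submultiplicative. The binomial series gives $\|A^{\pm1/2}\|_*\le2^{m/2}$ and $\|A^{-1}\|_1\le2^m$.

Let $c=2^{-m-1}$ and $q=A^{1/2}-cA^{-1/2}$, and let $q_0$ be the truncation of $q$ to total degree $2m+4$. Then

$$\|q^2-q_0^2\|_1\le2\cdot2^{-2m-5}\|q\|_*^2\le c/2.$$

So the polynomial $A-q_0^2-2c=(q^2-q_0^2)-c^2A^{-1}$ has norm $\|\cdot\|_1$ at most $c$. By (F1), $A-q_0^2-c$ lies in the required cone, and so does $A-c$. ■

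*Lemma 2.3:* For $0<\tau\le2$,

$$\lambda_1+\tau/4\in Q_D\big(e_1,\dots,e_m;\ \lambda_i+\tau/2,\ 1-\lambda_i:i\le m\big),\qquad D=O(m/\sqrt\tau).$$

*Proof:* Write $\mathcal Q$ for this cone, with the constant in $D$ enlarged as needed, and put $\mathcal I=[-\tau/2,1]$. Let $N$ be the smallest odd integer above $C/\sqrt\tau$, where $C$ is a large absolute constant.

*Step 1: normalizing the characteristic polynomial.* Let $l$ be the decreasing affine map of $\mathcal I$ onto $[-1,1]$, and put $\rho(t)=T_N(l(t))/T_N(l(-\tau))$. Since $l(-\tau)\ge1+\tau/2$, (F3) gives $|\rho|\le1/4$ on $\mathcal I$. Since $N$ is odd, $1-\rho(t)$ has the sign of $t+\tau$ on all of $\mathbb R$. Thus $w(t)=(1-\rho(t))/(t+\tau)$ is an s.o.s. polynomial. With $W=\prod_iw(\lambda_i)$, define

$$A=\prod_{i=1}^m(1-\rho(\lambda_i))=W\sum_{j=0}^m\tau^{m-j}e_j.$$

Lemma 2.2 with $y_i=-4\rho(\lambda_i)$, together with (F2), gives

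$$A-2^{-m-1}\in\mathcal Q,\qquad 2^m-A\in\mathcal Q.\tag{3}$$

*Step 2: multipliers that detect a negative root.* Write $u=-t/\tau$, and define the polynomials

$$\varphi(t)=\frac{T_N(1-t)-1}{(2+N^2\tau)\,u},\qquad\psi=\varphi^{6m}.$$

On $[0,2]$ we have $|T_N(1-t)-1|\le\min\{2,N^2t\}$, so $(1+|u|)|\varphi|\le1$ there. For $1/8\le u\le1/2$ and $C$ large,

$$\varphi\ge\frac{\cosh(N\sqrt{\tau/8})-1}{2+N^2\tau}\ge8.$$

The polynomial $\Psi=\psi\,(1-u)^{6m}$ has degree $E=6mN$ and takes values in $[0,1]$ on $[0,2]$. For $t\ge2$, (F3) bounds it by $(2t-2)^E\le t^{2E}$. Hence $\Psi\le1+t^{2E}$ for all $t\ge0$. Define the s.o.s. polynomials

$$\theta_-=\psi u^{2m},\qquad\theta_+=\psi u^{6m}+2(1+t^{2E}).$$

For $0\le i\le m$, the polynomial $\sigma_i=\psi u^i+\theta_+-\theta_-$ is nonnegative on $\mathbb R$. Indeed, $u^i\ge u^{2m}$ for $0\le u\le1$, and $u^{6m}\ge u^{2m}$ for $u\ge1$. For $u<0$, both $\psi|u|^i$ and $\psi u^{2m}$ are at most $\Psi$. So every $\sigma_i$ is s.o.s.

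*Step 3: using the characteristic equation.* Set $t=\lambda_1$. Then $\sum_j\tau^{m-j}e_ju^{m-j}=\prod_i(\lambda_i-\lambda_1)=0$, and therefore

$$A(\theta_+-\theta_-)=\sum_{j=0}^m\tau^{m-j}W\sigma_{m-j}\,e_j\in\mathcal Q.$$

Adding $(2^m-A)\theta_++(A-2^{-m-1})\theta_-$ and using (3), we obtain

$$Z(\lambda_1)\in\mathcal Q,\qquad\text{where }Z=2^m\theta_+-2^{-m-1}\theta_-.$$

For $0\le t\le1$ we have $Z\le5\cdot2^m$. For $0\le u\le1/2$ we have $2^mu^{6m}\le2^{-m-2}u^{2m}$, so

$$Z\le4\cdot2^m-2^{-m-2}\psi u^{2m}.$$

If $1/8\le u\le1/2$, then $\psi u^{2m}\ge2^{12m}$, and so $Z\le-15\cdot2^m$.

Put $\kappa=2^{-m}\tau/40$. Then $\kappa Z\le\tau/8$ on $\mathcal I$, and $\kappa Z\le-3\tau/8$ on $[-\tau/2,-\tau/8]$. Thus $t+\tau/4-\kappa Z\ge0$ on $\mathcal I$, and (F2) finishes the proof. Every term used has degree $O(mN)$. ■

The lower bound uses polynomial extrapolation, as does Stengle's argument [20]. Here the order of vanishing must be tracked, since it produces the factor $m$.

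*Lemma 2.4:* For every $\omega>0$ there is $c\in(0,1/4]$ with the following property. Let $2\le\nu\le D$ and $\varepsilon\ge0$. Let $p(a,b)$ be a polynomial of degree at most $D$, with no terms of degree less than $\nu$, such that $|p|\le\varepsilon+\max\{a,b\}$ on $[0,1]^2$. Then

$$|p(-\xi,\xi)|\le\omega(\varepsilon+\xi)\qquad\text{for }\xi=c\nu^2/D^2.$$

*Proof:* Let $\varrho=\nu^2/(4D^2)\le1/4$. For $0\le\theta\le1$, the polynomial $t\mapsto p(\theta t,t)/t$ is bounded by $1+\varepsilon/\varrho$ on $[\varrho,1]$. The decreasing affine map of this interval onto $[-1,1]$ sends the disk $|t|\le\varrho$ into the disk $|z-1|\le6\varrho$. There $|z\pm\sqrt{z^2-1}|\le1+8\sqrt\varrho$. By (F3), the polynomial is bounded by $e^{4\nu}(1+\varepsilon/\varrho)$ for $|t|\le\varrho$.

Let $p_i$ be the homogeneous part of $p$ of degree $i$. Cauchy's estimate gives

$$|p_i(\theta,1)|\le e^{4\nu}(\varrho+\varepsilon)\varrho^{-i},\qquad0\le\theta\le1.$$

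By (F3) again, passing to $\theta=-1$ costs a factor of at most $6^i$. Since $\xi=4c\varrho$, for $24e^4c\le1$ we get

$$|p(-\xi,\xi)|\le e^{4\nu}(\varrho+\varepsilon)\sum_{i\ge\nu}(24c)^i\le2(24e^4c)^2(\varrho+\varepsilon)\le2(24e^4)^2c\,(\xi+\varepsilon).$$

It remains to take $c$ small. ■

As a scalar norm bound we use $\beta(X)=m-\operatorname{trace}X^{2m}$. The inequality $\beta(X)\ge0$ follows from $\|X\|\le1$ and implies $\|X\|\le2$.

*Theorem 2.5:* For $m\ge2$ and $0<\varepsilon<1$, the least $D$ such that

$$X+\varepsilon I\in Q^m_D\big(e_1(X),\dots,e_m(X),\beta(X)\big)\tag{4}$$

is $\Theta(m/\sqrt\varepsilon)$. The lower bound persists if all products of these constraints are allowed.

*Proof:* Apply Lemma 2.3 with $\tau=2,1,\frac12,\dots$ until $\tau/4\le\varepsilon/2$. By symmetry, each step certifies all the constraints $\lambda_i+\tau/2$ needed in the next one. Degrees add under substitution, and they form a geometric series. Thus

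$$\lambda_1+\varepsilon/2\in Q_D(e_1,\dots,e_m;\ 1\pm\lambda_i:i\le m),\qquad D=O(m/\sqrt\varepsilon).$$

Replace $\lambda$ by $\lambda/2$, which only rescales the $e_j$. With $t_0=m^{1/(2m)}\le2$, convexity of $t^{2m}$ gives

$$t_0\pm t\ \ge\ \frac{m-t^{2m}}{2m\,t_0^{2m-1}}\qquad(t\in\mathbb R).$$

Therefore

$$2\pm\lambda_i\in Q_{2m}(\beta).\tag{5}$$

So $\lambda_1+\varepsilon\in Q_{D+2m}(e_1,\dots,e_m,\beta)$. All these generators are symmetric, and Lemma 2.1 gives (4).

Conversely, restrict (4) to $X=\operatorname{diag}(a,b,\dots,b)$ and take the first diagonal entry. This writes $a+\varepsilon$ as a sum of terms that are nonnegative on $[0,1]^2$. Let $p$ be the sum of the terms containing some $e_j$ with $j>m/2$. Then $0\le p\le a+\varepsilon$ on the square, and $p$ vanishes at the origin to order at least $\nu=\lfloor m/2\rfloor+1$.

At $(a,b)=(-\xi,\xi)$ with $0\le\xi\le1$, we have $\beta\ge0$ and

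$$e_j=\xi^j\left[\binom{m-1}j-\binom{m-1}{j-1}\right]\ge0\qquad(1\le j\le m/2).$$

Hence $\varepsilon-\xi\ge p(-\xi,\xi)$. If $D<\nu$, then $p=0$, and $\xi=1$ contradicts $\varepsilon<1$. So $D\ge\nu$, and Lemma 2.4 with $\omega=1/3$ gives $\varepsilon\ge\xi/2=c\nu^2/(2D^2)$. The argument is unchanged when products are allowed. ■

### D. Worst-case error for well-conditioned problems

Suppose that $\|G\|_1\le1$. Writing

$$2(\|G_\alpha\|I\pm G_\alpha x^\alpha)=(\|G_\alpha\|I\pm G_\alpha)(1+x^\alpha)+(\|G_\alpha\|I\mp G_\alpha)(1-x^\alpha)$$

and using (F1), we get $I\pm G\in Q^m_{2d}(h_1)$. Moreover,

$$2(I-G^2)=(I-G)(I+G)(I-G)+(I+G)(I-G)(I+G),$$

and $\beta(G)=\sum_{i=0}^{m-1}\operatorname{trace}G^i(I-G^2)G^i$. Thus

$$I\pm G\in Q_{2d}^m(h_1),\qquad\beta(G)\in Q_{(2m+2)d}(h_1).\tag{6}$$

Let $\mathcal L_m$ be the class of problems (1), in any number of variables, in which $h_1$ is the only side constraint, $G$ is affine of size $m$ with $\|G\|_1\le1$ and $G(0)\succeq I/5$, and $f=c^Tx$ with $\|c\|\le1$. The first matrix relaxation solves all of them.

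*Theorem 2.6:*

1. Let $\|G\|_1\le1$ and $0<\varepsilon<1$. If $f-\gamma$ has a matrix certificate of order $k_0$ and size $B$, then $f-\gamma+\varepsilon B$ has a scalar certificate of order $k_0+O(md/\sqrt\varepsilon)$.
2. For all $m\ge2$ and $k\ge1$,
$$\sup_{\mathcal L_m}\,(f^\star-f_k^{\rm S})=\Theta\big(\min\{1,m^2/k^2\}\big).$$

*Proof:* Theorem 2.5 and (6) give $G+\varepsilon I\in Q^m_D(g,h_1)$ with $D=O(md/\sqrt\varepsilon)$. The inner product of two s.o.s. matrices is s.o.s. So part 1 follows from (F1) and

$$f-\gamma+\varepsilon B=q+\langle R,G+\varepsilon I\rangle+\varepsilon(B-\operatorname{trace}R).$$

For a problem in $\mathcal L_m$, convex duality gives $f-f^\star=q+\langle R,G\rangle$ with $q\in Q_2(h_1)$ and a constant matrix $R\succeq0$. Evaluation at $0$ gives $\operatorname{trace}R\le5$. Also $-1\le f_k^{\rm S}\le f^\star\le0$. The upper bound in part 2 now follows from part 1.

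For the lower bound, take $f=x_1$ and

$$G=\tfrac15\operatorname{diag}(1+2x_1,\,1+2x_2,\dots,1+2x_2).$$

Put $a=x_1+\frac12$ and $b=x_2+\frac12$. Then $f-f^\star=a$, and $h_1\ge0$ both on $[0,1]^2$ and at $(-\xi,\xi)$ for $0\le\xi\le1/4$. The argument of Theorem 2.5 applies with $D=2k$ and $\nu=\min\{\lfloor m/2\rfloor+1,2k\}$. It shows that $a+\varepsilon\in\mathcal Q_k^{\rm S}$ forces $\varepsilon\ge c\nu^2/(8k^2)$. ■

### E. Generic problems

We now show that the rate $k^{-2}$ occurs for typical individual problems. In this subsection, constants may depend on the problem. The first step is a quantitative form of the first-order obstruction in [16].

*Proposition 2.7:* Let $x^\star$ be a minimizer of (1). Assume that $x^\star+tu\in\mathcal K$ for all $t\in[0,t_0]$ and all $u$ in a nonempty open ball $U$, where $t_0>0$. Let $p_1,\dots,p_N$ be nonnegative on $\mathcal K$. Assume that $\nabla f(x^\star)$ is not a nonnegative combination of the gradients $\nabla p_i(x^\star)$ with $p_i(x^\star)=0$. Then there is $c>0$ such that

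$$f-f^\star+\varepsilon\in Q_{2k}(p_1,\dots,p_N)\quad\Longrightarrow\quad\varepsilon\ge c/k^2.$$

*Proof:* Call $p_i$ *flat* if its value and gradient both vanish at $x^\star$. By Farkas' lemma, there is $v$ with $\nabla f(x^\star)^Tv<0$ and $\nabla p_i(x^\star)^Tv\ge0$ for every $p_i$ vanishing at $x^\star$.

Fix $u\in U$. If $p_i$ vanishes at $x^\star$ and is not flat, its differential is nonnegative on $U$, hence positive at $u$. After adding a small positive multiple of $u$ to $v$, every non-flat $p_i$ is therefore nonnegative on an initial segment of the ray $x^\star+\mathbb R_+v$, and still $\nabla f(x^\star)^Tv<0$. Rescale $v$ so that $u\pm v\in U$, and put

$$x(a,b)=x^\star+t_1\big((a+b)u+(b-a)v\big).$$

For small $t_1>0$, this maps $[0,1]^2$ into $\mathcal K$. After multiplying $f$ by a positive constant, we may assume $f-f^\star\le\max\{a,b\}$ on the square. Shrinking $t_1$ if necessary, there is $\mu>0$ such that, for $0\le\xi\le1$, we have $f(x(-\xi,\xi))-f^\star\le-\mu\xi$ and every non-flat $p_i$ is nonnegative at $x(-\xi,\xi)$.

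Given a representation of $f-f^\star+\varepsilon$, let $p(a,b)$ be the sum of its terms with flat $p_i$. Then $\varepsilon\ge0$, $p$ vanishes to order at least two, and $0\le p\le\varepsilon+\max\{a,b\}$ on the square. Lemma 2.4 with $\nu=2$, $D=2k$ and $\omega=\min\{1,\mu/2\}$ gives

$$\varepsilon-\mu\xi\ge p(-\xi,\xi)\ge-\omega(\varepsilon+\xi),$$

where $\xi$ is a constant multiple of $k^{-2}$. Hence $\varepsilon\ge\mu\xi/4$. ■

Let $x^\star\in\mathcal K$ satisfy $h_i(x^\star)>0$ for all $i$. Let $r$ be the corank of $G(x^\star)$, and let the columns of $E$ be an orthonormal basis of its kernel. Define $\mathcal Du=E^T\big(\sum_iu_i\,\partial_iG(x^\star)\big)E$.

The point $x^\star$ is *transversal* if $\mathcal D:\mathbb R^n\to\mathcal S_r$ is onto. In that case the set $\mathcal M_r$ of points of corank $r$ is, near $x^\star$, a manifold of codimension $r(r+1)/2$. A transversal minimizer is *regular* if

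- $\nabla f(x^\star)=\mathcal D^*Y$ for some $Y\succ0$ (for $r=0$, this means $\nabla f(x^\star)=0$), and
- the restriction of $f$ to $\mathcal M_r$ has a positive definite Hessian at $x^\star$.

These are the usual nondegeneracy, strict complementarity and second-order sufficient conditions [19]. Huang and Nie [9, Theorem 1.1] proved that, for an Archimedean module, these conditions at every minimizer imply $f-f^\star\in\mathcal Q_k^{\rm M}$ for some $k$. We apply their theorem to $\operatorname{diag}(G,h_1,\dots,h_s)$, whose module is Archimedean because of $h_1$.

*Theorem 2.8:* Assume that (1) has a unique minimizer $x^\star$, that no side constraint is active at $x^\star$, and that $x^\star$ is regular with corank $r$. If $r\ge2$, assume also that

$$\nabla f(x^\star)\notin\mathbb R\,\nabla g_{m-r+1}(x^\star).\tag{7}$$

Then the matrix hierarchy terminates. The scalar hierarchy terminates if $r\le1$, whereas

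$$f^\star-f_k^{\rm S}=\Theta(k^{-2})\qquad\text{if }r\ge2.$$

Moreover, let $f,G,h$ be arbitrary. For almost all $(c,C)\in\mathbb R^n\times\mathcal S_m$, the problem with data $f+c^Tx$ and $G+C$, if feasible, has a unique minimizer, and all the assumptions above hold unless a side constraint is active there.

*Proof:* The matrix statement is the result of [9] just quoted. By Theorem 2.6, it implies $f^\star-f_k^{\rm S}=O(k^{-2})$.

We have $g_j(x^\star)>0$ for $j\le m-r$. Near $x^\star$, $r$ eigenvalues of $G(x)$ are $O(\|x-x^\star\|)$. So $g_j$ vanishes to order at least two for $j\ge m-r+2$.

If $r=0$, no scalar constraint is active. If $r=1$, only $g_m$ is active, its differential is a positive multiple of $\mathcal D$, and $\mathcal M_1=\{g_m=0\}$ locally. In both cases regularity gives linear independence of the active gradients, strict complementarity and second-order sufficiency for the scalar problem. For an Archimedean module, these imply termination [16, Theorem 1.1].

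If $r\ge2$, choose $u$ with $\mathcal Du\succ0$. A Schur complement shows that $x^\star+tu'\in\mathcal K$ for all $u'$ near $u$ and all $t$ in a fixed small interval $[0,t_0]$. By (7), Proposition 2.7 applies to $(g,h)$ and gives the lower bound.

The genericity argument is of the type used in [4]. By Sard's theorem, for almost every $C$ the map $G+C$ is transversal to every manifold of symmetric matrices of fixed rank. Fix such a $C$. For almost every $c$, the function $f+c^Tx$ has only nondegenerate critical points on each $\mathcal M_r$. For almost every $c$, the concave optimal value function is differentiable at $c$, so the minimizer is unique.

At a minimizer with inactive side constraints, transversality gives $\nabla f+c=\mathcal D^*Y$ with $Y\succeq0$. The pairs $(x,Y)$ with $x\in\mathcal M_r$ and $Y$ singular form a semialgebraic set of dimension at most $n-1$. They therefore account for a null set of vectors $c$. For $r\ge2$, the vectors $c$ that violate (7) lie in a semialgebraic set of dimension at most $\dim\mathcal M_r+1\le n-2$. Fubini's theorem completes the proof. ■

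Using all principal minors, adding products of constraints, or choosing any other finite description does not remove the obstruction.

*Corollary 2.9:* Assume that $\mathcal K$ has a transversal point $x^\star$ of corank $r\ge2$ at which no side constraint is active. Let $p_1,\dots,p_N$ be any polynomials that are nonnegative on $\mathcal K$. Then there are a quadratic objective $f$ and $c>0$ such that the matrix hierarchy terminates, while $f-f^\star+\varepsilon\in Q_{2k}(p_1,\dots,p_N)$ implies $\varepsilon\ge c/k^2$.

*Proof:* If $p_i(x^\star)=0$, the differential of $p_i$ is nonnegative on $\{u:\mathcal Du\succ0\}$. Since $\mathcal D$ is onto, $\nabla p_i(x^\star)=\mathcal D^*Y_i$ for a unique $Y_i\succeq0$. The positive semidefinite cone of $\mathcal S_r$ is not polyhedral, so some $Y\succ0$ lies outside the closed cone generated by the $Y_i$. Put

$$f(x)=\langle Y,\mathcal D(x-x^\star)\rangle+\mu\|x-x^\star\|^2.$$

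On $\mathcal K$, the first term differs by $O(\|x-x^\star\|^2)$ from the nonnegative function $\langle Y,E^TG(x)E\rangle$. For large $\mu$, the point $x^\star$ is therefore the unique minimizer, and it is regular. Apply [9] and Proposition 2.7. ■

### F. An eigenvalue example

Let $m\ge3$, and minimize $\langle C,X\rangle$ subject to $X\succeq0$ and $\operatorname{trace}X=1$. Take as $x$ orthonormal coordinates of $X-I/m$, so that $\mathcal K$ lies in the open unit ball. Suppose that the smallest eigenvalue of $C$ is simple, with unit eigenvector $v$, and that the other eigenvalues are not all equal.

The minimizer $vv^T$ is regular, with corank $m-1$. Modulo multiples of $I$, the gradient of $g_2$ there is $-vv^T$, so (7) holds. The first matrix relaxation computes the smallest eigenvalue of $C$. No scalar relaxation does, and the error is $\Theta(k^{-2})$.

### G. Exponential gaps in both directions

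Without a bound on the multipliers, the hierarchies differ even at a fixed accuracy. The examples below combine three known devices: repeated squaring [6], [17], sign patterns compatible with a quadratic module but not with multiplication [10], and rapidly growing positive definite sequences [5].

Let $\ell\ge9$. The variables are $a,b,z_1,\dots,z_\ell$, the objective is $f=-z_1$, and the ball constraint is present.

- *Problem I* has no other side constraint. Its matrix is affine, of size $2\ell+1$:
$$G=\begin{bmatrix}a&z_\ell\\z_\ell&0\end{bmatrix}\oplus[\,b\,]\oplus\bigoplus_{i=1}^{\ell-1}\begin{bmatrix}1&z_i\\z_i&z_{i+1}\end{bmatrix}.$$
- *Problem II* has $G=\operatorname{diag}(a,b)$, with the further side constraints $z_{i+1}-z_i^2\ge0$ for $i<\ell$, and $-ab-z_\ell\ge0$.

*Theorem 2.10:* Both problems have $f^\star=0$. For every $1\le k\le2^{\ell-9}$,

$$\text{Problem I:}\quad f_1^{\rm M}=0,\ \ f_k^{\rm S}\le-\tfrac12;\qquad\qquad\text{Problem II:}\quad f_1^{\rm S}=0,\ \ f_k^{\rm M}\le-\tfrac12.$$

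*Proof:* In both problems the origin is feasible. The constraints force $z_\ell\le0$, hence $z=0$, so $f^\star=0$. Problem I is an LMI problem, so $f_1^{\rm M}=0$. In the first scalar relaxation of Problem II, $L(ab)\ge0$ gives $L(z_\ell)\le0$. The inequalities $L(z_i)^2\le L(z_i^2)\le L(z_{i+1})$ then give $L(z_1)=0$.

For the remaining claims we construct feasible functionals. Fix $z_i=2^{-2^{i-1}}$, and put $\delta=z_\ell$ and $\theta=16^{-8k-5}$. Then $\sum z_i^2\le1/2$, and the bound on $k$ gives $\delta\le\theta^4$.

For $\alpha\in\mathbb N^2$, write $y^\alpha=a^{\alpha_1}b^{\alpha_2}$. Define a linear functional on $\mathbb R[a,b]$ by

$$\Lambda(y^\alpha)=\varsigma(\alpha)w(\alpha),\qquad w(\alpha)=\theta^{\alpha_1+2\alpha_2}\,16^{\|\alpha\|^2},$$

where the sign $\varsigma(\alpha)=\pm1$ depends only on $\alpha$ modulo two, and $\varsigma(0)=1$. We have

$$w(\alpha+\mu+\nu)=\sqrt{w(\alpha+2\mu)\,w(\alpha+2\nu)}\;16^{-\|\mu-\nu\|^2},\qquad\sum_{v\in\mathbb Z^2\setminus\{0\}}16^{-\|v\|^2}<\tfrac12.$$

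Let $p=\sum p_\mu y^\mu$. By diagonal dominance, $\varsigma(\alpha)\Lambda(y^\alpha p^2)$ lies between $\frac12$ and $\frac32$ times $\sum p_\mu^2w(\alpha+2\mu)$.

Now let $\deg p\le k$ and $\alpha_1+\alpha_2\le2$. The ratio $w(\alpha+2\mu)/w(2\mu)$ equals $\theta^{\alpha_1+2\alpha_2}$ times a number in $[1,16^{8k+4}]$. With $P=\sum p_\mu^2w(2\mu)$, it follows that

$$\tfrac12\,\theta^{\alpha_1+2\alpha_2}P\ \le\ \varsigma(\alpha)\Lambda(y^\alpha p^2)\ \le\ \tfrac18\,\theta^{\alpha_1+2\alpha_2-1}P.\tag{8}$$

Call $q$ *admissible* if $\Lambda(qp^2)\ge0$ whenever $\deg p\le k$. By (8), the polynomials $1$ and $\frac12-a^2-b^2$ are admissible for every choice of signs. This takes care of the moment matrix and of the ball constraint.

For Problem I, give $a,b,ab$ the signs $+,-,+$. By (8), the polynomials

$$a+b,\qquad ab-\delta^2,\qquad-\delta^2b$$

are admissible. They are $e_1,e_2,e_3$ of the leading $3\times3$ block of $G$. At the fixed $z$, the other blocks are constant and positive semidefinite. So each $g_j$ is a nonnegative combination of these three polynomials and $1$, and is admissible.

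For Problem II, give $a,b,ab$ the signs $+,+,-$. Then $a$, $b$ and $-ab-\delta$ are admissible, and the constraints $z_{i+1}-z_i^2$ vanish at the fixed $z$.

In each case, substitution of the fixed $z$ followed by $\Lambda$ is feasible in the relevant relaxation (2), with objective value $-1/2$. ■

### H. Dependence on the size of the multipliers

Theorem 2.6 reaches accuracy $\varepsilon$ at an order proportional to $\sqrt{B/\varepsilon}$. The dependence on $B$ can be made polylogarithmic, in both directions, and Theorem 2.10 shows that it cannot be removed. The proof uses Newman's rational approximation of the sign function [15]. It then eliminates the denominator, in the spirit of the Archimedean arguments in [1], [20].

*Theorem 2.11:* Let $\|G\|_1\le1$, $\|f-\gamma\|_1\le1$, $B\ge1$ and $0<\varepsilon<1$. Suppose that $f-\gamma$ has a certificate of either type, of order $k_0$ and size at most $B$. Then $f-\gamma+\varepsilon$ has a certificate of the other type, of order

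$$k_0+O\Big((d+\deg f)\,\big(m+\log(B/\varepsilon)\big)^5\big/\sqrt\varepsilon\Big).$$

*Proof:* Put $\delta=\varepsilon/(2\cdot4^mB)$, $J=\lceil\log_2(1/\delta)\rceil\ge2m$ and $N=mJ$. Define

$$a(t)=\prod_{i=-2}^J(1-2^it)^{2N},\qquad P(t)=a(t)+a(-t),\qquad\chi=a/P.$$

Then $P\ge1$ and $0\le\chi\le1$ on $\mathbb R$, with $\chi\ge1/2$ for $t\le0$ and $\chi\le1/2$ for $t\ge0$. For $t\in[\delta,4]$, one of the ratios $|1-2^it|/(1+2^it)$ is at most $1/3$. So $\chi\le9^{-N}$ on that interval. Also $\deg P=O(mJ^2)$ and $\log\|P\|_1=O(mJ^3)$. In Steps 1 and 2 all degrees are $O(J^5)$, and we omit them from the notation.

*Step 1: the matrix constraint from the scalar constraints.* Let a tilde denote the shift $t\mapsto t+\delta$. Put $\eta=2^m9^{-N}$ and $M=m+2N$. For $0\le i<m$, the polynomial

$$\sigma_i=\tilde a\,(-t)^i+\eta\tilde P\,(1+t^{2M})$$

is nonnegative on $\mathbb R$. This is clear for $t\le0$. On $[0,2]$ we have $\tilde\chi t^i\le\eta$, and for $t\ge2$ we have $\eta t^{2M}\ge t^m$.

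Set $t=\lambda_1$. The characteristic equation gives

$$\sum_{j=1}^m\sigma_{m-j}e_j=-\tilde a\,(-t)^m+\eta\tilde P\,(1+t^{2M})\sum_{j=1}^me_j.$$

By (F1) and (F2), $2^m-\sum_{j\ge1}e_j\in Q(1\pm\lambda_i)$. Hence

$$Z:=2^m\eta\tilde P\,(1+t^{2M})-\tilde a\,(-t)^m\in Q(e_j;\ 1\pm\lambda_i).$$

On $[-1,1]$ we have $Z/\tilde P\le2^{m+2}\eta$, and on $[-1,-\delta]$ we have $Z/\tilde P\le2^{m+2}\eta-\delta^m/2$. The choice of $N$ ensures $2^{m+3}\eta\le\delta^{m+1}$. Therefore $\tilde P\cdot(t+2\delta)-2\delta^{-m}Z\ge0$ on $[-1,1]$. By (F2), $\tilde P(\lambda_1)(\lambda_1+2\delta)\in Q(e_j;1\pm\lambda_i)$.

Multiply by the s.o.s. polynomial $\prod_{i\ge2}\tilde P(\lambda_i)$, replace $\lambda$ by $\lambda/2$, and use (5). We obtain

$$\Delta_1\cdot(\lambda_1+4^m\delta)\in Q(e_1,\dots,e_m,\beta),\qquad\Delta_1=\prod_{i=1}^m\tilde P(\lambda_i/2).\tag{9}$$

*Step 2: the scalar constraints from the matrix constraint.* Put $y(t)=2t\chi(t)/\delta$. Then $0\le y\le1$ on $[0,1]$, and $t-\delta y(t)=t(1-2\chi(t))\ge0$ on $\mathbb R$. Let $y_i=y(\lambda_i)$ and $\Delta_2=\prod_iP(\lambda_i)^2$. The polynomial $\Delta_2\,e_j(\lambda-\delta y)$ is s.o.s., since each of its terms is a product of nonnegative univariate polynomials.

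The difference $e_j(\lambda)-e_j(\lambda-\delta y)$ is a linear combination of products $\zeta=\zeta_1\cdots\zeta_j$, with total absolute coefficient at most $4^m\delta$. Each factor is some $\lambda_i$ or $y_i$, and the indices $i$ are distinct. We have

$$2(1\pm\zeta)=(1\pm\zeta)^2+\sum_l\zeta_1^2\cdots\zeta_{l-1}^2(1-\zeta_l^2).$$

After multiplication by $\Delta_2$, each term is a square times a univariate polynomial that is nonnegative on $[0,1]$. Consequently

$$\Delta_2\cdot(e_j+4^m\delta)\in Q(\lambda_i,1-\lambda_i:i\le m).\tag{10}$$

*Step 3: substituting into the certificate.* Use $\Delta_1$ if the given certificate is a matrix certificate, and $\Delta_2$ otherwise. Let $\Delta(x)$ be the chosen symmetric polynomial evaluated at $G(x)$. Let $\mathcal T$ be the cone of certificates of the other type, at the order claimed in the theorem.

Each univariate factor of $\Delta_1$ and $\Delta_2$ is one plus an s.o.s. polynomial. So Lemma 2.1 shows that $\Delta-1$ is s.o.s. By (F1), (5), Lemma 2.1 and (6), we have $H-\Delta\in Q_{O(dJ^5)}(h_1)$ for a constant $H\ge1$ with $\log H=O(m^2J^3)=O(J^5)$.

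Put $F=\frac12(f-\gamma+\varepsilon/2)$, so that $\|F\|_1\le1$. Since $4^m\delta B=\varepsilon/2$, the polynomial $2F$ equals

$$q+\langle R,G+4^m\delta I\rangle+4^m\delta(B-\operatorname{trace}R)\quad\text{or}\quad q+\sum_j\sigma_j(g_j+4^m\delta)+4^m\delta\Big(B-\sum_j\sigma_j\Big),$$

where $q$, $R$ and $\sigma_j$ now denote the data of the given certificate. Transferring (9) or (10) by Lemma 2.1 and (6), we get $\Delta F\in\mathcal T$, in degree $2k_0+O(dJ^5)$.

*Step 4: removing the denominator.* Let $\eta'=\varepsilon/(8H)$ and $S(t)=\eta'T_{N'}(1-2t)^2$. Then $S\le\eta'$ on $[0,1]$. By (F3), we can arrange $S\ge1$ for $t\le-\varepsilon/8$ with $N'=O(\log(8H/\varepsilon)/\sqrt\varepsilon)$.

By (F1) and (F2), a univariate polynomial of degree $O(N')$ that is nonnegative on $[-1,1]$ belongs to $\mathcal T$ when evaluated at $F$. This applies to $\eta'-tS(t)$. Hence

$$\eta'H+FS(F)=S(F)\,\Delta F+(\Delta-1)\big(\eta'-FS(F)\big)+\eta'(H-\Delta)+\eta'\in\mathcal T.$$

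Finally, $t(1-S(t))+\varepsilon/8\ge0$ on $[-1,1]$. Adding its value at $F$ gives $F+\varepsilon/4\in\mathcal T$, that is, $f-\gamma+\varepsilon\in\mathcal T$. This step adds $O(N'\deg f)$ to the degrees. ■

## III. APPLICATION TO STATIC OUTPUT FEEDBACK DESIGN

### A. The Hermite PMI

In [7], stabilization by SOF is expressed as $H(\kappa)\succeq\mu I$. Here $\kappa$ collects the gains, $H$ is the Hermite matrix of the closed-loop characteristic polynomial, and $\mu>0$ is a fixed margin. Hermite matrices are structured, so they need not satisfy the transversality assumption of Theorem 2.8. Theorem 2.6 and Proposition 2.7 do not need that assumption. They show that scalarization can prevent termination for a plant of order two.

### B. A second-order plant

Consider the discrete-time system with

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=I,\qquad K=-\begin{bmatrix}\kappa_0&\kappa_1\end{bmatrix}.$$

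The closed-loop polynomial is $z^2+\kappa_1z+\kappa_0$. Its Hermite matrix for the unit disk is

$$H(\kappa)=\begin{bmatrix}1-\kappa_0^2&\kappa_1(1-\kappa_0)\\\kappa_1(1-\kappa_0)&1-\kappa_0^2\end{bmatrix}.$$

*Proposition 3.1:* For the minimization of $\kappa_0+\kappa_1$ subject to $H(\kappa)\succeq\frac34I$ and $\|\kappa\|\le1$,

$$f_2^{\rm M}=f^\star=-\tfrac12,\qquad f^\star-f_k^{\rm S}=\Theta(k^{-2}).$$

*Proof:* The matrix $G=H-\frac34I$ has the constant eigenvectors $(1,\pm1)$. Its eigenvalues are $\mu_\pm=uv_\pm-\frac34$, where $u=1-\kappa_0$ and $v_\pm=1+\kappa_0\pm\kappa_1$. Put $t_\pm=(u+3v_\pm)/3$. Then

$$9(t_\pm^2-1)=(u-3v_\pm)^2+12\mu_\pm.$$

On the unit disk we have $0\le t_\pm\le4$, so $1+4t_\pm-t_\pm^2\in Q_2(h_1)$ by the S-lemma. The identity

$$8(t-1)=(3-t)^2(t^2-1)+(t-1)^2(1+4t-t^2)$$

gives $t_\pm-1\in\mathcal Q_2^{\rm M}$. Therefore

$$\kappa_0+\kappa_1+\tfrac12=\tfrac54(t_+-1)+\tfrac14(t_--1)\in\mathcal Q_2^{\rm M}.$$

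The point $\kappa^\star=(-\frac12,0)$ is feasible, so $f_2^{\rm M}=f^\star=-\frac12$. Theorem 2.6 gives $f^\star-f_k^{\rm S}=O(k^{-2})$.

At $\kappa^\star$, both eigenvalues vanish, with gradients $(1,\pm\frac32)$. All directions near $(1,0)$ thus enter $\mathcal K$. The active scalar gradients are $\nabla g_1=(2,0)$ and $\nabla g_2=0$, whereas $\nabla f=(1,1)$. Proposition 2.7 gives the lower bound. ■

## IV. CONCLUSION

The preference expressed in [7] for keeping the matrix structure has a precise justification. For generic problems with inactive side constraints, scalarization turns finite convergence into convergence at the rate $k^{-2}$ as soon as two eigenvalues vanish at the optimum. For normalized LMI problems with a fixed feasibility margin, the order it needs to reach a small accuracy $\varepsilon$ is $\Theta(m/\sqrt\varepsilon)$ in the worst case. On degenerate problems, neither hierarchy dominates the other.

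These results concern relaxation orders in exact arithmetic, not the numerical behaviour of a solver. The examples of Theorem 2.10 have no strictly feasible point, and that theorem does not cover relaxations containing all products of the constraints. The exponent five in Theorem 2.11 has not been optimized, and its best value remains open.
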